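# On the best kernel for Kullback–Leibler loss when the density has power tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonnegative kernel minimises expected Kullback–Leibler loss. The density $f$ is univariate and positive, satisfies $|f'|+|f''|\le Cf$, and has power tails, the heavier of order $|x|^{-\alpha}$. Hall (1987) found the first-order loss for a class of kernels of fixed shape. We show that his constant has a unique minimiser up to scale, and that the tails of this minimiser decrease like $|z|^{-4+1/\alpha}$. We then find the exact asymptotic minimum over all nonrandom nonnegative kernels, which may depend on $f$ and on the sample size. No fixed shape attains it. It is approached by kernels with three parts: a compactly supported core, a small component which can cancel some of the bias, and a remote tail which copies that of $f$. Every asymptotically optimal sequence of kernels has the same limiting core.

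*Key words and phrases.* Density estimation, Kullback–Leibler loss, optimal kernel, Poisson process, regular variation.

## 1. Introduction and discussion

Hall [6] showed that Kullback–Leibler loss is sensitive to the tails of the kernel, and recommended thick-tailed kernels for thick-tailed densities. His results identify many kernels which give the same order of loss, but do not say which of them is best. We answer that question for densities with power tails, first for kernels of fixed shape and then with no restriction on shape. This section summarises the results.

### 1.1. The problem

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the line. By a *kernel* we mean any nonrandom probability density $G$. Put

$$\hat f(x)\equiv n^{-1}\sum_{j=1}^nG(x-X_j),\qquad l_n(G)\equiv E\int f\log(f/\hat f).\tag{1.1}$$

The usual estimator, with shape $K$ and window $h$, has $G(y)=K^h(y)\equiv h^{-1}K(y/h)$. We assume throughout that

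$$\begin{gathered}f>0,\quad f'\text{ is locally absolutely continuous},\quad |f'|+|f''|\le Cf\ \text{ a.e.},\\ f(x)\sim c_1x^{-\alpha_1}\ \text{ and }\ f(-x)\sim c_2x^{-\alpha_2}\ \text{ as }x\to\infty,\qquad c_i>0,\ \alpha_i>1.\end{gathered}\tag{1.2}$$

Write

$$\alpha\equiv\min(\alpha_1,\alpha_2),\qquad\bar\alpha\equiv\max(\alpha_1,\alpha_2),\qquad\gamma\equiv1-\alpha^{-1},\qquad A\equiv\alpha^{-1}\sum_{i:\,\alpha_i=\alpha}c_i^{1/\alpha}.$$

Hall [6, Theorems 3.2 and 3.3] treats symmetric unimodal kernels with enough moments and sufficiently thick tails, such as $K_0(z)\propto\exp[-\frac12\{\log(1+|z|)\}^2]$. If such a kernel is scaled to have unit variance, then under slightly stronger conditions on $f''$ his results give

$$l_n(K^h)\sim AD_1(K)(nh)^{-\gamma}+\tfrac18\Theta_1h^4\qquad(h\to0,\ nh\to\infty).\tag{1.3}$$

Here $\Theta_1\equiv\int(f'')^2/f$, and $D_1(K)$ is a functional of a Poisson process, defined in Section 2.1.

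For $d,\Theta>0$, the minimiser and the minimum of $Ad(nh)^{-\gamma}+\frac18\Theta h^4$ are

$$h_n(d,\Theta)\equiv\Big(\frac{2\gamma Ad}{\Theta n^\gamma}\Big)^{1/(4+\gamma)},\qquad r_n(d,\Theta)\equiv\frac{4+\gamma}{8\gamma}\,\Theta\,h_n(d,\Theta)^4.\tag{1.4}$$

Thus $r_n$ is of order $n^{-4(\alpha-1)/(5\alpha-1)}$.

### 1.2. Kernels of fixed shape

Under squared-error loss the role of $D_1(K)$ is played by $\int K^2$, whose minimiser is the compactly supported Epanechnikov kernel. We show that $D_1$ also has a unique minimiser $K_1$ among kernels with unit second moment, with minimum value $d_1$, and that

$$K_1(z)\sim\text{const.}\,|z|^{-4+1/\alpha}\qquad\text{as }|z|\to\infty.$$

These are the tails of Student's $t$ with $3-\alpha^{-1}$ degrees of freedom.

The third absolute moment of $K_1$ is infinite, so $K_1$ lies outside the class treated in [6]. Nevertheless, with its best window it gives loss asymptotic to $r_n(d_1,\Theta_1)$ whenever $\bar\alpha<(13\alpha-3)/(\alpha+1)$. This covers every Student density with at most ten degrees of freedom. For all $f$ satisfying (1.2), tapered versions of $K_1$ come arbitrarily close to the same constant.

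### 1.3. Kernels of arbitrary shape

Our main result is that under (1.2),

$$\inf_Gl_n(G)\sim r_n(d_2,\Theta_2),\qquad\text{where }0<d_2<d_1\text{ and }0<\Theta_2\le\Theta_1.$$

With $h=h_n(d_2,\Theta_2)$, the infimum is approached by kernels of the form

$$G_n(y)=(1-\varepsilon_n)K_2^h(y)+\tfrac12h^2\nu(y)+f(y)\,s\{nhf(y)\},\tag{1.5}$$

where $\varepsilon_n$ makes the total mass one. The three terms act on three different scales.

The first is a *core* of width $h$. Its shape $K_2$ depends only on $\alpha$. It has compact support $[-z_0,z_0]$ and vanishes at the ends like $(z_0-|z|)^{\alpha/(\alpha-1)}$.

The second places mass of order $h^2$ at distances of order one. For some densities, including some symmetric ones, this cancels part of the bias and makes $\Theta_2<\Theta_1$.

The third places mass of order $h^4$ at distances of order $(nh)^{1/\alpha}$. The function $s$ depends only on $\alpha$, and $s(\lambda)\to1$ as $\lambda\to0$, so that far from the origin the kernel is asymptotic to $f$. This term fills the gaps between sparse observations, and accounts for the inequality $d_2<d_1$.

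### 1.4. Conclusions

Under (1.2), no nonnegative kernel improves on Hall's rate, even if it is chosen with full knowledge of $f$. The constant can be improved, by a factor which is unbounded as $\alpha\downarrow1$ (Remark 2.1).

For the Cauchy density the least possible loss is asymptotic to $\frac98(d_2/\sqrt\pi)^{8/9}n^{-4/9}$. Here the core vanishes quadratically at its ends, like the biweight kernel, and one may take $\nu=0$. The kernel $K_1$ has tails of order $|z|^{-7/2}$.

These are benchmarks for expected loss, and we do not study choice of the kernel from data. The kernels $K_j$ and constants $d_j$ are determined by strictly convex variational problems. We do not have closed forms for them.

### 1.5. Related work

The best nonnegative shape for squared-error loss is due to Bartlett [2] and Epanechnikov [5], and van Eeden [9] treated densities with discontinuities. Watson and Leadbetter [10] minimised mean integrated squared error over all signed kernels at each sample size. Cline [4] showed that, for a broad class of densities, this beats every fixed shape. Section 1.3 concerns the Kullback–Leibler version of the Watson–Leadbetter problem, for which their exact Fourier solution is not available.

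The Poisson limit behind $D_1$ is Hall's [6], and our upper bounds adapt his method of bounding the variance component. Protecting an estimator against Kullback–Leibler loss by mixing in a thick-tailed density is an established idea; see Barron, Györfi and van der Meulen [1]. The third term of (1.5) is the best form of that protection which a kernel can supply. Our derivation of the tails of $K_1$ uses a contraction argument in the spirit of Thompson [8]. We know of no earlier treatment of either minimisation problem.

Section 2 solves the two variational problems, and Section 3 relates them to expected loss. The letter $C$ stands for a positive constant whose value may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

## 2. The variance constants

This section involves $f$ only through $\gamma\in(0,1)$.

### 2.1. Two functionals

Let $K\ge0$ with $\int K\le1$, and let $\mathcal P_\lambda$ be a Poisson process of rate $\lambda$ on the line. Put $Y_\lambda=Y_\lambda(K)\equiv\lambda^{-1}\sum_{z\in\mathcal P_\lambda}K(z)$. Then $EY_\lambda=\int K$ and

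$$Ee^{-tY_\lambda}=e^{-\lambda\psi_K(t/\lambda)},\qquad\psi_K(t)\equiv\int\{1-e^{-tK(z)}\}\,dz.\tag{2.1}$$

The variable $Y_\lambda$ approximates $\hat f(x)/f(x)$ at points where $nhf(x)$ is near $\lambda$. With $\phi(u)\equiv u-1-\log u\ge0$, define for $s\ge0$

$$g(\lambda,s|K)\equiv s-E\log(Y_\lambda+s)=1-\int K+E\phi(Y_\lambda+s),\tag{2.2}$$

$$D_1(K)\equiv\int_0^\infty g(\lambda,0|K)\lambda^{\gamma-1}d\lambda,\qquad D_2(K)\equiv\int_0^\infty\inf_{s\ge0}g(\lambda,s|K)\,\lambda^{\gamma-1}d\lambda.\tag{2.3}$$

Both are infinite if $\int K<1$. The constant $D(\alpha,c)$ of [6] equals $\alpha^{-1}c^{1/\alpha}D_1(K)$.

Let $d_j$ be the infimum of $D_j$ over kernels with $\int z^2K\le1$. Since $Y_\lambda(K^h)$ has the law of $Y_{\lambda h}(K)$,

$$D_j(K^h)=h^{-\gamma}D_j(K),\qquad\text{and so}\qquad D_j(K)\ge d_j\Big(\int z^2K\Big)^{-\gamma/2}.\tag{2.4}$$

**Proposition 2.1.** *For every kernel $K$,*

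$$D_1(K)=\Gamma(\gamma)\int_0^\infty\{\psi_K(t)^{-\gamma}-t^{-\gamma}\}\,t^{-1}dt.\tag{2.5}$$

**Theorem 2.2.** *For $j=1,2$, the infimum $d_j$ is attained by a kernel $K_j$ which is unique up to null sets. This kernel is symmetric and has unit variance. Moreover $0<d_2<d_1<\infty$.*

### 2.2. The kernel $K_1$

**Theorem 2.3.** *The kernel $K_1$ is positive, analytic and strictly decreasing in $|z|$. With $\psi=\psi_{K_1}$, it satisfies*

$$2\Gamma(\gamma)\int_0^\infty\psi(t)^{-1-\gamma}\{e^{-tK_1(z)}-e^{-tK_1(0)}\}\,dt=d_1z^2.\tag{2.6}$$

*With $\beta\equiv(3+\gamma)^{-1}$, as $|z|\to\infty$,*

$$K_1(z)\sim\frac{2\Gamma(\gamma)\Gamma(2\beta)}{d_1\{2\Gamma(1-\beta)\}^{1+\gamma}}\,|z|^{-3-\gamma}.\tag{2.7}$$

### 2.3. The kernel $K_2$

Let $s(\lambda)$ minimise $g(\lambda,\cdot|K_2)$; by Lemma 2.6 below, it exists and is unique. Put $W_\lambda\equiv Y_\lambda(K_2)+s(\lambda)$ and

$$Q_2(y)\equiv\int_0^\infty\{1-E(W_\lambda+y/\lambda)^{-1}\}\lambda^{\gamma-1}d\lambda,\qquad y\ge0.$$

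**Theorem 2.4.** *The function $Q_2$ increases continuously and strictly from $0$ to $\infty$. For some $z_0\in(0,\infty)$,*

$$Q_2\{K_2(z)\}=\tfrac12\gamma d_2(z_0^2-z^2)_+.\tag{2.8}$$

*As $|z|\uparrow z_0$, $K_2(z)\sim\{(2\pi)^{-1}\gamma d_2\sin(\pi\gamma)(z_0^2-z^2)\}^{1/\gamma}$. The function $s$ is continuous, and*

$$0<s(\lambda)<1,\qquad s(\lambda)\asymp(1+\lambda)^{-1},\qquad s(0+)=1.\tag{2.9}$$

**Remark 2.1.** The gains are large for very thick tails. Let $\gamma\downarrow0$, and let $K$ be a fixed kernel with all moments finite, such as the standardised $K_0$. Then $\psi_K(t)\le C_pt^{1/p}$ for every $p>1$, so (2.5) gives $\gamma^2D_1(K)\to\infty$.

By contrast, applying (2.5) to $\frac32(1+|z|)^{-4}$ gives $d_1=O(\gamma^{-2})$, and (2.12) below gives $d_1\ge\Gamma(\gamma)(3^{1-\gamma}-1)/\gamma$. Lemma 2.6 gives $d_2=O(\gamma^{-1})$. Hence both $D_1(K)/d_1$ and $d_1/d_2$ diverge.

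### 2.4. Proofs

We use the standard consequence of Frullani's integral that, for $U\ge0$ with finite mean,

$$E\log U=\int_0^\infty(e^{-t}-Ee^{-tU})\,t^{-1}dt.\tag{2.10}$$

Both sides may equal $-\infty$.

**Proof of Proposition 2.1.** By (2.1) and (2.10), $g(\lambda,0|K)=\int_0^\infty\{e^{-\lambda\psi_K(t)}-e^{-\lambda t}\}t^{-1}dt$. The integrand is nonnegative, so we may integrate against $\lambda^{\gamma-1}d\lambda$ under the integral sign. □

**Lemma 2.5.** (i) *Let kernels $H_n$ converge weakly to a probability measure $\Lambda$ whose absolutely continuous part has density $K$. Then $\limsup\psi_{H_n}(t)\le\psi_K(t)$ for each $t>0$. The inequality is strict if $\int K=1$ and $\liminf\int|H_n-K|>0$.*

(ii) *Let $U_n,U\ge0$ have uniformly bounded means, and suppose $\liminf Ee^{-tU_n}\ge Ee^{-tU}$ for each $t>0$. Then $\limsup E\log U_n\le E\log U$. The conclusion is strict if the hypothesis is strict for each $t$ and $E\log U>-\infty$.*

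**Proof.** (i) Let $k_\varepsilon$ be the triangular density on $[-\varepsilon,\varepsilon]$. Jensen's inequality gives $\psi_{H_n}\le\psi_{H_n*k_\varepsilon}$. Now $H_n*k_\varepsilon\to\Lambda*k_\varepsilon$ pointwise, and hence in $L^1$ by Scheffé's theorem. Therefore $\limsup\psi_{H_n}\le\psi_{\Lambda*k_\varepsilon}$.

As $\varepsilon\to0$, $\Lambda*k_\varepsilon\to K$ a.e. Use bounded convergence on $|z|\le R$, bound the rest of the integral by $t\Lambda(|z|>R-1)$, and let $R\to\infty$. This proves the inequality.

For strictness, apply it to $(H_n+K)/2$ and note that

$$2\psi_{(H_n+K)/2}(t)-\psi_{H_n}(t)-\psi_K(t)=\int(e^{-tH_n/2}-e^{-tK/2})^2.$$

If the right side had lower limit zero, a subsequence of $H_n$ would converge to $K$ a.e., and so in $L^1$.

(ii) By Jensen's inequality, the integrand in (2.10) for $U_n$ is at most $(e^{-t}-e^{-Ct})/t$, which is integrable. Apply Fatou's lemma. □

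**Lemma 2.6.** *For any kernel $K$, the function $g(\lambda,\cdot|K)$ has a unique minimiser $s=s_K(\lambda)$. It lies in $(0,1)$, is continuous in $\lambda$, and satisfies $E(Y_\lambda+s)^{-1}=1$ and $g(\lambda,s|K)\le s$. For $\lambda\ge1$,*

$$P(Y_\lambda<\tfrac12)\le e^{-\lambda/C},\qquad s\ge(C\lambda)^{-1}.$$

*If $K$ is bounded, then also $s\le C/\lambda$. The constants depend only on $K$.*

**Proof.** For $s>0$, the derivative $1-E(Y_\lambda+s)^{-1}$ is strictly increasing in $s$ and continuous in $(\lambda,s)$. It is positive at $s=1$. It is negative near $s=0$ by Jensen's inequality, since $Y_\lambda$ is nondegenerate with mean one. This gives existence, uniqueness and continuity of the minimiser. At the minimiser, $-E\log(Y_\lambda+s)\le\log E(Y_\lambda+s)^{-1}=0$, so $g\le s$.

Choose $t>0$ with $\psi_K(t)\ge3t/4$. Markov's inequality gives $P(Y_\lambda<\frac12)\le e^{\lambda t/2-\lambda\psi_K(t)}\le e^{-\lambda t/4}$.

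Writing $Y_\lambda-1=(Y_\lambda+s)-(1+s)$ and expanding the square, we find

$$s(1+s)=E\{(Y_\lambda-1)^2/(Y_\lambda+s)\}.$$

The Cauchy–Schwarz inequality now gives $4s\ge(E|Y_\lambda-1|)^2$. Let $\xi$ be the centred contribution to $Y_\lambda$ from a set of positive measure on which $K$ is bounded and positive. For $\lambda\ge1$ we have $E\xi^2\asymp\lambda^{-1}$ and $E\xi^4\le C\lambda^{-2}$. By independence and Hölder's inequality, $E|Y_\lambda-1|\ge E|\xi|\ge C^{-1}\lambda^{-1/2}$. This proves the lower bound on $s$.

The same identity gives $s\le2\lambda^{-1}\int K^2+s^{-1}P(Y_\lambda<\frac12)$, and the upper bound follows. □

**Proof of Theorem 2.2.** The kernel $K(z)=\frac32(1+|z|)^{-4}$ has unit variance. It satisfies $t-\psi_K(t)=O(t^2)$, and $\psi_K(t)\ge C^{-1}t^{1/4}$ for $t\ge1$. By (2.5), $d_2\le d_1<\infty$.

A minimising sequence $H_n$ for $D_j$ is tight. Pass to a weakly convergent subsequence, and let $K$ be as in Lemma 2.5(i). Then $\int z^2K\le1$. By (2.1) and Lemma 2.5,

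$$\liminf g(\lambda,s_n|H_n)\ge g(\lambda,s|K)\qquad\text{whenever }s_n\to s\in[0,1].$$

Fatou's lemma gives $D_j(K)\le d_j$. In particular $\int K=1$, so $K$ is a minimiser. Since $Y_\lambda(K)$ is nondegenerate, $d_j>0$.

For a given Poisson process, $Y_\lambda(K)+s$ is linear in $(K,s)$, and $Y_\lambda(K)-Y_\lambda(K')$ is degenerate only if $K=K'$ a.e. As $\phi$ is strictly convex, so is $D_j$ where it is finite. This gives uniqueness, and hence symmetry. The variance is one by (2.4). Finally $d_2\le D_2(K_1)<D_1(K_1)$, because $s_{K_1}(\lambda)>0$. □

The next two proofs use the same perturbations. By (2.4), $K_j$ minimises

$$D_j(K)+\tfrac12\gamma d_j\int z^2K\tag{2.11}$$

over all kernels. Let $S,S'$ be bounded sets of positive measure on which $K_j$ is bounded, with $K_j$ bounded away from zero on $S'$. Put $J\equiv I_S/|S|-I_{S'}/|S'|$. There is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, the function $K_j+\varepsilon J$ is a kernel and is at least $K_j/2$.

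**Proof of Theorem 2.3.** Chebyshev's inequality gives $\psi(t)\le2r+tr^{-2}$ for every $r>0$. Together with concavity of $\psi$, this yields

$$\psi(1)\min(t,1)\le\psi(t)\le\min(t,3t^{1/3}).\tag{2.12}$$

Consequently

$$Q_1(y)\equiv\int_0^\infty\psi(t)^{-1-\gamma}(e^{-ty}-e^{-t})\,dt$$

is analytic on $(0,\infty)$ with negative derivative, $Q_1(0)=Q_1(0+)=\infty$ and $Q_1(\infty)=-\infty$.

We have $\psi_{K_1+\varepsilon J}\ge\psi/2$, and $\psi_{K_1+\varepsilon J}(t)-\psi(t)=O(t^2)$ as $t\to0$. Hence $D_1(K_1+\varepsilon_0J)<\infty$. The integrand in (2.5) is convex in $\varepsilon$, so monotone convergence permits differentiation at $\varepsilon=0+$. Minimality in (2.11) gives

$$\int\big[2\Gamma(\gamma)Q_1\{K_1(z)\}-d_1z^2\big]J(z)\,dz\le0.$$

The order of integration may be changed here because $\psi^{-1-\gamma}(e^{-tK_1}-e^{-t})$ is integrable on $(0,\infty)\times S'$ and has an integrable lower bound on $(0,\infty)\times S$.

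Since $Q_1(0)=\infty$, it follows that $K_1>0$ a.e. Exchanging $S$ and $S'$ then shows that the expression in square brackets is a.e. constant. Inverting $Q_1$ proves (2.6) and the first sentence of the theorem.

*Proof of (2.7).* Let $z(y)$ be the positive solution of $K_1(z)=y$, with $z(y)=0$ for $y\ge K_1(0)$. By (2.1) and (2.6),

$$\psi(t)=2t\int_0^\infty e^{-ty}z(y)\,dy,\qquad z(y)^2=\kappa\int_1^\infty\psi(t)^{-1-\gamma}e^{-ty}dt+O(1)\tag{2.13}$$

as $y\to0$, where $\kappa\equiv2\Gamma(\gamma)/d_1$. Choose $y_0\in(0,1)$ so small that on $(0,y_0]$ the $O(1)$ term is at most $z(y)^2/2$ in absolute value.

Put $\rho\equiv(1+\gamma)/2<1$. For $a\in[0,\frac13]$, $a'\equiv\frac12-\rho a$ and $M\ge1$, substitution in (2.13) gives

$$\begin{aligned}z(y)\le My^{-a}&\ \Longrightarrow\ \psi(t)\le CMt^a&&\Longrightarrow\ z(y)\ge(C_0M^\rho)^{-1}y^{-a'},\\ z(y)\ge M^{-1}y^{-a}&\ \Longrightarrow\ \psi(t)\ge(CM)^{-1}t^a&&\Longrightarrow\ z(y)\le C_0M^\rho y^{-a'}.\end{aligned}$$

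Each inequality is understood for all $y\le y_0$ or all $t\ge1$. The constant $C_0\ge1$ does not depend on $a$ or $M$, because $2\rho a\le\frac23$.

We may start with the upper bound for $a=\frac13$, since $\frac23yz(y)^3\le\int z^2K_1=1$. Apply the two implications alternately. The $k$th exponent is $\beta+(-\rho)^k(\frac13-\beta)$, which stays in $[0,\frac13]$ and tends to $\beta$. The constants $M_{k+1}=C_0M_k^\rho$ stay bounded. Therefore $z(y)\asymp y^{-\beta}$ on $(0,y_0]$.

Let $l$ and $u$ be the lower and upper limits of $y^\beta z(y)$ as $y\to0$, so that $0<l\le u<\infty$. By (2.13) and Fatou's lemma, all limit points of $t^{-\beta}\psi(t)$ as $t\to\infty$ lie between $2\Gamma(1-\beta)l$ and $2\Gamma(1-\beta)u$. Since $1-(1+\gamma)\beta=2\beta$, a second application gives

$$u^2\le\kappa\Gamma(2\beta)\{2\Gamma(1-\beta)l\}^{-1-\gamma},\qquad l^2\ge\kappa\Gamma(2\beta)\{2\Gamma(1-\beta)u\}^{-1-\gamma}.$$

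Thus $(u/l)^2\le(u/l)^{1+\gamma}$, which forces $u=l$. Both displayed inequalities are then equalities, and $K_1(z)\sim(u/|z|)^{3+\gamma}$ is (2.7). □

**Proof of Theorem 2.4.** Since $EW_\lambda^{-1}=1$, the expression in braces in the definition of $Q_2$ equals

$$q(\lambda,y)\equiv E\frac{y/\lambda}{W_\lambda(W_\lambda+y/\lambda)}\le\frac y{\lambda s(\lambda)+y}.$$

For $\lambda\ge1$, Lemma 2.6 gives the further bound

$$q(\lambda,y)\le(y/\lambda)\{4+s(\lambda)^{-2}P(Y_\lambda<\tfrac12)\}\le Cy/\lambda.$$

The first assertion follows by dominated and monotone convergence.

Keep $s(\lambda)$ fixed and put

$$F(\varepsilon)\equiv\int_0^\infty g\{\lambda,s(\lambda)|K_2+\varepsilon J\}\lambda^{\gamma-1}d\lambda.$$

Then $F(\varepsilon)\ge D_2(K_2+\varepsilon J)$, with equality at $\varepsilon=0$.

We check that $F(\varepsilon_0)<\infty$. The perturbation increases $g$ by at most $\log2$, which suffices for $\lambda\le1$. For $\lambda>1$, use $E\{Y_\lambda(J)^2\}=\lambda^{-1}\int J^2$ and the inequality

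$$\phi(w+y)\le C\{\phi(w)+y^2\},\qquad w+y\ge w/2>0.$$

For $w\in[\frac12,2]$ this follows from Taylor's theorem. For other $w$, $\phi(w)$ is bounded away from zero and $\phi(w+y)\le\phi(w)+|y|+\log2$.

By convexity we may again differentiate under the integral sign. The Mecke formula [7, Theorem 4.1] states that $E\sum_{z\in\mathcal P_\lambda}\Phi(z,\mathcal P_\lambda)=\lambda\int E\Phi(z,\mathcal P_\lambda\cup\{z\})\,dz$ for measurable $\Phi\ge0$. Since $\int J=0$, it gives

$$-E\{Y_\lambda(J)/W_\lambda\}=\int q\{\lambda,K_2(z)\}J(z)\,dz.$$

Minimality in (2.11) therefore implies

$$\int\big[Q_2\{K_2(z)\}+\tfrac12\gamma d_2z^2\big]J(z)\,dz\ge0.$$

So the expression in square brackets is a.e. constant on $\{K_2>0\}$, and at least that constant on $\{K_2=0\}$. This is (2.8).

In particular $K_2$ is bounded and compactly supported. From $EW_\lambda^{-1}=1$ we get $s(\lambda)\ge P(Y_\lambda=0)=e^{-2z_0\lambda}$. With Lemma 2.6 this proves (2.9).

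It remains to examine $Q_2(y)$ as $y\to0$. The range $\lambda\ge1$ contributes $O(y)$. In the range $\lambda<1$ put $\lambda=yu$. There $q(yu,y)\le C/(1+u)$, and $q(yu,y)\to1/(1+u)$ because $W_\lambda\to1$ in probability as $\lambda\to0$. Hence

$$Q_2(y)\sim y^\gamma\int_0^\infty\frac{u^{\gamma-1}}{1+u}\,du=\frac{\pi y^\gamma}{\sin\pi\gamma}.$$

Substitution in (2.8) gives the behaviour of $K_2$ at $\pm z_0$. □

## 3. Minimisation of expected loss

### 3.1. The bias constant

For bounded, compactly supported $\nu\ge0$, define

$$\Theta(\nu)\equiv\int\Big(f''+\nu*f-f\int\nu\Big)^2f^{-1},\qquad\Theta_2\equiv\inf_\nu\Theta(\nu).\tag{3.1}$$

Then $\Theta_2\le\Theta(0)=\Theta_1$. If $\chi$ is the characteristic function of $f$, the Cauchy–Schwarz inequality gives

$$\Theta(\nu)^{1/2}\ge|\chi(t)|\,\Big|t^2+\int(1-e^{ity})\nu(y)\,dy\Big|\ge t^2|\chi(t)|.$$

Thus $\Theta_2>0$. By convexity, $\Theta_2=\Theta_1$ if and only if

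$$\omega_0(y)\equiv\int f''(x)f(x-y)f(x)^{-1}dx\ge0\qquad\text{for all }y.\tag{3.2}$$

**Remark 3.1.** For the Cauchy density, $\omega_0(y)=8y^2/(4+y^2)^2$, and so $\Theta_2=\Theta_1=1$. Condition (3.2) fails whenever $\int f'f''/f\ne0$, since then $\omega_0(0)=0\ne\omega_0'(0)$.

It can also fail for symmetric $f$. Let $f_b$ be the Cauchy density with scale $b$, and take

$$f(x)=(1-2\varepsilon)f_1(x)+\varepsilon f_b(x-y)+\varepsilon f_b(x+y).$$

By bounded convergence, as $y\to\infty$,

$$\omega_0(y)\to(1-2\varepsilon)\int f_1f_b''/f_b+\varepsilon\int f_bf_1''/f_1.$$

The first integral is asymptotic to $-2b^{-2}$ as $b\to\infty$. The limit is therefore negative if we take $b$ large and then $\varepsilon$ small.

No such cancellation occurs for squared error, because $\int f''(x)\{f(x-y)-f(x)\}\,dx\ge0$ for all $y$. Compare the admissibility results of Cline [3].

### 3.2. Arbitrary kernels

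**Theorem 3.1.** *Assume (1.2), and put $h=h_n(d_2,\Theta_2)$.*

(i) *The infimum of $l_n(G)$ over all kernels is asymptotic to $r_n(d_2,\Theta_2)$.*

(ii) *For each bounded, compactly supported $\nu\ge0$, the kernels (1.5) satisfy*

$$l_n(G_n)\sim Ad_2(nh)^{-\gamma}+\tfrac18\Theta(\nu)h^4.$$

(iii) *Let $G_n$ be any kernels with $l_n(G_n)\sim r_n(d_2,\Theta_2)$. Then $\int|G_n-K_2^h|\to0$. If $\alpha_1=\alpha$, then with $x=(nh)^{1/\alpha}v$,*

$$E\hat f(x)/f(x)\to1+s(c_1v^{-\alpha})$$

*in measure on compact subsets of $0<v<\infty$. The corresponding statement holds in the lower tail if $\alpha_2=\alpha$.*

(iv) *For every fixed kernel $K$,*

$$\liminf_{n\to\infty}\ \inf_{t>0}\ l_n(K^t)/r_n(d_2,\Theta_2)>1.$$

**Remark 3.2.** By (iii) and (2.9), an optimal estimator must overestimate the heavier tail on the scale $(nh)^{1/\alpha}$, by a factor which approaches two as $v\to\infty$.

### 3.3. Kernels of fixed shape

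Let $\mathcal K$ be the class of symmetric kernels with unit variance such that, for some $C$, $p$ and $p'$,

$$C^{-1}(1+|z|)^{-p'}\le K(z)\le C(1+|z|)^{-p},\qquad p'\ge p>\max\Big(3,\frac{5\bar\alpha-1}{\bar\alpha+3}\Big).\tag{3.3}$$

**Theorem 3.2.** *Assume (1.2). For each $K\in\mathcal K$,*

$$\inf_{h>0}l_n(K^h)\sim r_n\{D_1(K),\Theta_1\}.$$

*The infimum of $D_1$ over $\mathcal K$ is $d_1$. It is attained, by $K_1$, if and only if $\bar\alpha<(13\alpha-3)/(\alpha+1)$.*

**Remark 3.3.** When $\alpha_1=\alpha_2$ the last condition is $\alpha<6+\sqrt{33}$. The proof also shows that $d_1$ is the infimum of $D_1$ over unit-variance kernels satisfying conditions (3.2) and (3.6) of [6]. In that class it is never attained.

### 3.4. Proofs

Throughout, $h\asymp n^{-\gamma/(4+\gamma)}$ and $N\equiv nh$, so that $N^{-\gamma}\asymp h^4$. Condition (1.2) gives

$$f(x-y)\ge C^{-1}f(x)(1+|y|)^{-\bar\alpha},\qquad f(u)\le Cf(x)\ \text{ if }u/x\ge\tfrac12,\qquad f*f\le Cf.\tag{3.4}$$

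The third inequality follows from the second on splitting the convolution at $x/2$.

Let $\mathcal H\equiv L^2(f\,dx)$ and $e_y(x)\equiv f(x-y)/f(x)-1$. As $\log f$ is Lipschitz, Taylor's theorem and dominated convergence give

$$|e_y+yf'/f|\le C_Ry^2\quad(|y|\le R),\qquad e_y=-yf'/f+\tfrac12y^2f''/f+o(y^2).\tag{3.5}$$

The expansion, as $y\to0$, holds both a.e. and in $\mathcal H$.

With $\mu_n\equiv E\hat f$ we have

$$l_n=\int fE\phi(\hat f/f),\qquad E\phi(\hat f/f)=\phi(\mu_n/f)+E\phi(\hat f/\mu_n).\tag{3.6}$$

In the tails we write $x=\pm N^{1/\alpha}v$ and $\lambda_n\equiv Nf(x)\le Cv^{-\alpha}$. Call the $i$th tail *heavy* if $\alpha_i=\alpha$. For fixed $v>0$, $\lambda_n\to\lambda\equiv c_iv^{-\alpha}$ in a heavy tail, and $\lambda_n\to0$ otherwise. For nonnegative functions $q$,

$$N^\gamma\int fq\,dx=\sum_\pm\int_0^\infty\lambda_nq(x)\,dv,\qquad\sum_{\rm heavy}\int_0^\infty\lambda q(\lambda)\,dv=A\int_0^\infty q(\lambda)\lambda^{\gamma-1}d\lambda.\tag{3.7}$$

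We begin with the lower bound.

**Lemma 3.3.** *Suppose $l_n(G_n)=O(h^4)$, and put $H_n(z)\equiv hG_n(hz)$. Every subsequence has a further subsequence along which $H_n$ converges weakly to a kernel $K$ with $\sigma^2\equiv\int z^2K<\infty$, and*

$$l_n(G_n)\ge AD_2(K)N^{-\gamma}+\tfrac18\Theta_2\sigma^4h^4+o(h^4).\tag{3.8}$$

**Proof.** *Tightness.* By (3.6) and Pinsker's inequality, $\int|G_n*f-f|=O(h^2)$. The characteristic function of $G_n$ is therefore $1+O(h^2)$, uniformly on an interval $[-t_0,t_0]$ where $|\chi|\ge\frac12$. Averaging its real part over this interval, and then taking its imaginary part at $t_0$, we obtain

$$\int\min(y^2,1)G_n(y)\,dy=O(h^2),\qquad\int_{|y|\le1}yG_n(y)\,dy=O(h^2).\tag{3.9}$$

So $H_n$ is tight. Pass to a subsequence with weak limit $\Lambda$. Let $K$ be the density of the absolutely continuous part of $\Lambda$, and put $\sigma^2\equiv\int z^2d\Lambda$.

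*The centre.* Let $\mathcal C$ be the closure in $\mathcal H$ of the convex cone of functions $\int e_y\nu(y)\,dy$, with $\nu$ as in (3.1). It contains every $e_y$, since $y\mapsto e_y$ is continuous. Let $w$ be the element of least norm in $f''/f+\mathcal C$. Then $\langle w,1\rangle=0$, and the projection theorem gives

$$\|w\|^2=\langle w,f''/f\rangle=\Theta_2,\qquad\omega(y)\equiv\langle w,e_y\rangle\ge0.$$

Since $\omega$ has a minimum at zero, (3.5) shows that $\omega(y)=\frac12\Theta_2y^2+o(y^2)$.

Put $b_n\equiv h^{-2}(\mu_n/f-1)$ and, for integers $R\ge1$,

$$b_{nR}\equiv h^{-2}\int_{|y|\le R}e_yG_n(y)\,dy-h^{-2}\int_{|y|>R}G_n(y)\,dy.$$

These functions increase with $R$. By (3.5) and (3.9),

$$|b_{nR}|\le C_R,\qquad0\le b_n(x)-b_{nR}(x)\le C\sup_{|y|>R}f(x-y)/f(x).$$

In particular $b_n$ is uniformly bounded on compact sets. Pass to a subsequence along which $b_n\to u$ weakly in $L^2[-M,M]$ for every $M$, and $b_{nR}\to u_R$ weakly in $\mathcal H$ for every $R$. The last display shows that $u_R\uparrow u$ a.e.

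By (3.6) and weak lower semicontinuity of the norm,

$$\int_{-M}^MfE\phi(\hat f/f)\ge\int_{-M}^Mf\phi(1+h^2b_n)\ge\tfrac12h^4\int_{-M}^Mu^2f+o(h^4).\tag{3.10}$$

Hence $u\in\mathcal H$, and $u_R\to u$ in $\mathcal H$ by dominated convergence. Because $\langle w,1\rangle=0$ and $\omega\ge0$,

$$\langle w,u_R\rangle=\lim_n\int_{|z|\le R/h}h^{-2}\omega(hz)H_n(z)\,dz\ge\tfrac12\Theta_2\sigma^2.$$

Let $R\to\infty$ and apply the Cauchy–Schwarz inequality to get $\|u\|^2\ge\frac14\Theta_2\sigma^4$. Thus $\sigma<\infty$, and (3.10) supplies the second term of (3.8) as $M\to\infty$.

*The tails.* Fix $v$ in a heavy tail. Write $\hat f(x)/f(x)=U+U'$, where $U$ is the contribution of the observations within distance one of $x$. Since $f(x-y)/f(x)\to1$ uniformly in $|y|\le1$, we have $EU\to1$ and

$$Ee^{-tU}=\Big[1-\{1+o(1)\}\frac{\lambda_n}n\int_{|z|\le1/h}\{1-e^{-tH_n(z)/\lambda_n}\}\,dz\Big]^n.\tag{3.11}$$

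Each $\psi_{H_n}$ is Lipschitz with constant one, so Lemma 2.5(i) gives $\liminf Ee^{-tU}\ge Ee^{-tY_\lambda(K)}$.

Let $s_n=s_n(v)\equiv EU'$ and $p_n\equiv P(|X_1-x|\le1)\to0$. Condition on the indices and values of the observations within distance one of $x$. The conditional mean of $U'$ is at most $s_n/(1-p_n)$, so by Jensen's inequality

$$E\phi(\hat f/f)\ge EU-1+s_n-E\log\{U+s_n/(1-p_n)\}.$$

Along a subsequence with $s_n\to\infty$ the right side diverges. Along one with $s_n\to s'<\infty$, Lemma 2.5(ii) gives

$$\liminf E\phi\{\hat f(x)/f(x)\}\ge g(\lambda,s'|K).\tag{3.12}$$

The lower limit is therefore always at least $\inf_{s'}g(\lambda,s'|K)$. By (3.7) and Fatou's lemma,

$$\liminf N^\gamma\int_{|x|>M}fE\phi(\hat f/f)\ge AD_2(K).\tag{3.13}$$

It follows that $D_2(K)<\infty$, so $\int K=1$ and $\Lambda$ has density $K$. Adding (3.10) and (3.13) proves (3.8). □

The next lemma justifies passage to the limit in the upper bounds. Write $\log^-u\equiv\max(-\log u,0)$.

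**Lemma 3.4.** *Suppose $G_n\le C/h$, and that on a set $S_n$ we have $\mu_n\asymp f$ and*

$$E\big[\{\log^-(\hat f/f)\}^2\big]\le C(1+|\log\lambda_n|)^2.\tag{3.14}$$

*Then $\lambda_nE\phi(\hat f/\mu_n)\le C\min(1,v^{-(1+\alpha)/2})$ on $S_n$.*

*Suppose also that for a fixed $v$ in a heavy tail, $x\in S_n$ for large $n$, $\mu_n(x)/f(x)\to1+s'$, and $\hat f(x)/f(x)\to Y_\lambda(K)+s'$ in distribution. Then $E\phi\{\hat f(x)/f(x)\}\to g(\lambda,s'|K)$.*

**Proof.** The variable $U=\hat f/\mu_n$ is the average of $n$ independent nonnegative variables with mean one and second moment at most $Cn/\lambda_n$. Hence $\operatorname{var}U\le C/\lambda_n$. Markov's inequality and the bound $e^{-t}\le1-t+t^2/2$ give $P(U<\frac12)\le e^{-\lambda_n/C}$.

For $\lambda_n>1$, use

$$\phi(U)\le2(U-1)^2+(\log^-U)\,I(U<\tfrac12)$$

and the Cauchy–Schwarz inequality to get $E\phi(U)\le C/\lambda_n$. For $\lambda_n\le1$, use $E\phi(U)\le E\log^-U\le C(1+|\log\lambda_n|)$. Thus

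$$\lambda_nE\phi(U)\le C\min\{1,\lambda_n^{(1+\alpha)/(2\alpha)}\},$$

which gives the first claim. The second holds because $\log(\hat f/f)$ is bounded in $L^2$, and so is uniformly integrable. □

We shall also use the elementary bound

$$|\phi(1+a+\tau)-\phi(1+a)-\phi(1+\tau)|=\Big|\log\Big(1+\frac{a\tau}{1+a+\tau}\Big)\Big|\le C|a|\tau,\tag{3.15}$$

valid for $|a|\le\frac12$ and $\tau\ge0$.

**Proof of Theorem 3.1.** *Part (ii).* Let $T_n(y)\equiv f(y)s\{Nf(y)\}$. By (2.9), $T_n\asymp\min(f,N^{-1})$, so $\int T_n=O(h^4)$. By (3.4),

$$\tau_n\equiv(T_n*f)/f\le C/(1+\lambda_n).$$

By (3.5), $\mu_n/f=1+h^2b_n+\tau_n$, where now $b_n$ is uniformly bounded and converges a.e. to $\frac12\{f''/f+\int e_y\nu(y)\,dy\}$. From (3.6) and (3.15),

$$l_n(G_n)=\tfrac18\Theta(\nu)h^4+\int f\{\phi(1+\tau_n)+E\phi(\hat f/\mu_n)\}+o(h^4).\tag{3.16}$$

The first inequality in (3.4) gives

$$\hat f(x)/f(x)\ge C^{-1}(1+\lambda_n)^{-1}n^{-1}\sum_j(1+|X_j|)^{-\bar\alpha}.$$

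By Jensen's inequality,

$$\log^-(\hat f/f)\le C+\log(1+\lambda_n)+\bar\alpha n^{-1}\sum_j\log(1+|X_j|).$$

So (3.14) holds, and Lemma 3.4 applies with $S_n$ the whole line. Also $\lambda_n\phi(1+\tau_n)\le\lambda_n\tau_n\le C\min(1,v^{-\alpha})$. After the substitution (3.7), the integrand in (3.16) is therefore dominated by an integrable function of $v$. In a tail which is not heavy it tends to zero, because $\lambda_n\to0$.

Now fix $v$ in a heavy tail, and consider the contributions of the three terms of (1.5) to $\hat f(x)/f(x)$. The first converges in distribution to $Y_\lambda(K_2)$ by (3.11), and its mean tends to one. The second has mean $O(h^2)$.

The third is the average of the variables $T_n(x-X_j)/f(x)$. Each tends almost surely to $s(\lambda)$, by continuity of $s$. By (3.4), each is bounded on the event $X_j/x\le\frac12$, and its expectation over the complementary event is at most $C\int T_n\to0$. The third contribution therefore tends to $s(\lambda)$ in $L^1$.

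By Lemma 3.4 and (3.6), the expression in braces in (3.16) tends to $g\{\lambda,s(\lambda)|K_2\}$. Dominated convergence and (3.7) show that the integral is asymptotic to $Ad_2N^{-\gamma}$.

*Part (i).* The upper bound follows from (ii), since $\Theta(\nu)$ may be arbitrarily close to $\Theta_2$. For the lower bound, apply Lemma 3.3 to nearly minimising kernels. By (2.4), the main terms of (3.8) total at least

$$Ad_2(n\sigma h)^{-\gamma}+\tfrac18\Theta_2(\sigma h)^4\ge r_n(d_2,\Theta_2).$$

*Part (iii).* Work along any subsequence supplied by Lemma 3.3. Equality in the preceding argument forces $\sigma=1$ and $K=K_2$. Put $m(v)\equiv g\{\lambda,s(\lambda)|K_2\}$.

Suppose $\int|H_n-K_2|$ stayed away from zero along a further subsequence. The strict forms of Lemma 2.5, used in the derivation of (3.12), would give $\liminf E\phi(\hat f/f)>m(v)$ for every $v$ in a heavy tail. Then (3.13) would be strict, by a margin independent of $M$. This contradicts optimality, so $H_n\to K_2$ in $L^1$.

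Next fix a compact set $I\subset(0,\infty)$ of values of $v$ in a heavy tail. Put

$$\delta_n(v)\equiv\min\big[1,\ g\{\lambda,\min(s_n(v),2)|K_2\}-m(v)\big]\ge0$$

on $I$, and $\delta_n=0$ elsewhere. Since $g(\lambda,\cdot|K_2)$ increases on $[1,\infty)$, (3.12) gives

$$\liminf\{E\phi(\hat f/f)-\delta_n(v)\}\ge m(v).$$

By Fatou's lemma, (3.13) remains true when $\delta_n$ is subtracted from $E\phi(\hat f/f)$. Optimality now forces $\int_I\delta_n\,dv\to0$. As $s(\lambda)$ is the unique minimiser, $s_n(v)\to s(\lambda)$ in measure on $I$. Finally, $\mu_n/f=EU+s_n$ and $EU\to1$.

*Part (iv).* The proof of (iii) applies along subsequences. If (iv) failed, some sequence of rescalings of $K$ would converge to $K_2$, and so $K$ would itself be a rescaling of $K_2$. Then $\hat f$ would have compact support and the loss would be infinite. □

**Proof of Theorem 3.2.** We may suppose $p<5$, because the maximum in (3.3) is less than 5. First let $h\asymp n^{-\gamma/(4+\gamma)}$, and put

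$$\tau_n(x)\equiv f(x)^{-1}\int_{|y|>1}K^h(y)f(x-y)\,dy.$$

Then $\int f\tau_n=O(h^{p-1})=o(h^2)$. By symmetry and (3.5), $\mu_n/f=1+h^2b_n+\tau_n$, where $b_n$ is uniformly bounded and tends a.e. to $f''/(2f)$.

Splitting the integral at $|y|=|x|/2$ gives

$$\tau_n(x)\le Ch^{p-1}\{1+(1+|x|)^{-p}/f(x)\}.$$

By (3.3) we can choose $q\in(1,2)$, slightly greater than $4/(p-1)$, such that $pq-\bar\alpha(q-1)>1$. Then

$$\int f\tau_n^q\log(n+|x|)\,dx=O(h^{q(p-1)}\log n)=o(h^4).\tag{3.17}$$

Since $\phi(1+\tau)\le\tau^q$, (3.15) and (3.17) yield $\int f\phi(\mu_n/f)\sim\frac18\Theta_1h^4$.

To verify (3.14), let $\Delta\equiv\min_j|x-X_j|$ and $\Delta'\equiv\min(\Delta,1+|x|)$. Then

$$\hat f(x)/f(x)\ge(C\lambda_n)^{-1}(1+\Delta/h)^{-p'},\qquad\Delta\le\Delta'(1+|X_1|).$$

For $r\le1+|x|$ we have $P(|X_1-x|\le r)\ge rf(x)/C$. Hence $P(\Delta'/h>t)\le e^{-\lambda_nt/C}$ for all $t>0$, and (3.14) follows for every $x$.

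In particular $E\phi(\hat f/\mu_n)\le C\log(n+|x|)$. By (3.17), the set $\{\tau_n>1\}$ contributes $o(h^4)$ to $\int fE\phi(\hat f/\mu_n)$. On its complement Lemma 3.4 applies.

For fixed $v$ in a heavy tail,

$$\tau_n=O\big(h^{p-1}+h^{p-1-4(\alpha-p)/(\alpha-1)}\big)\to0,$$

because $p>(5\alpha-1)/(\alpha+3)$. By (3.11), $\hat f(x)/f(x)\to Y_\lambda(K)$ in distribution. Dominated convergence and (3.7) give

$$\int fE\phi(\hat f/\mu_n)\sim AD_1(K)N^{-\gamma}.$$

Thus (1.3) holds whenever $h\asymp n^{-\gamma/(4+\gamma)}$.

If $h'$ is a nearly minimising window, then $l_n(K^{h'})=O(h^4)$. By Lemma 3.3, the sequence $K^{h'/h}$ is tight and all its weak limits have densities. Therefore $h'\asymp h$, which proves the first assertion.

By (2.7), $K_1\in\mathcal K$ if and only if $4-\alpha^{-1}>(5\bar\alpha-1)/(\bar\alpha+3)$. This is equivalent to the stated condition.

To identify the infimum in general, let $H_m$ be the kernel proportional to $K_1(z)\eta(z/m)$, where $\eta(z)\equiv\min(1,z^{-2})$. As $m\to\infty$ these kernels are uniformly bounded, converge to $K_1$ in $L^1$, and have variances tending to one. Also $H_m\ge K_1\eta$ for $m\ge1$.

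The integrand in (2.5) for $H_m$ is thus at most $Ct^{-\gamma}$ for $t\le1$, and at most $t^{-1}\psi_{K_1\eta}(t)^{-\gamma}$ for $t>1$. This bound is integrable, so $D_1(H_m)\to d_1$. After standardisation $H_m\in\mathcal K$, and so the infimum over $\mathcal K$ is $d_1$. By Theorem 2.2, only $K_1$ can attain it.

Taking $\eta=K_0/K_0(0)$ instead gives the infimum asserted in Remark 3.3. □
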